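\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bSig}{\boldsymbol{\Sigma}}
\newcommand{\bom}{\boldsymbol{\omega}}
\newcommand{\bphi}{\boldsymbol{\varphi}}
\newcommand{\dd}{{\rm d}}
\newcommand{\av}[1]{\langle #1\rangle}

\title{Sharp Limits on the One-Step Forecasting Gain of Non-separable Gneiting Covariance Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\section*{Abstract}

Non-separable covariance functions of the Gneiting class are fitted in the hope that they predict better than separable ones. We determine how much better they can be, for linear one-step forecasts on a finite network observed at equally spaced times, with known parameters. To each non-constant temporal function $\psi$ of the class we attach a constant $c(\psi)$, and we show that it is finite if and only if $\psi$ is not affine. In that case a single scalar filter, applied to each series on its own, has an error covariance matrix at most $c(\psi)$ times the optimal one. This holds for every completely monotone generator, dimension, number of variables and network. The constant in this matrix inequality cannot be lowered. We give $c(\psi)$ by a one-parameter formula when $\psi(u^2)$ is a Bernstein function of $|u|$. For the multivariate Gneiting-Mat\'ern family with temporal exponent $2a$, the best constant is $4/3$ at $a=1/2$, is at most $5/3$ for $a\le 3/4$, and grows as $(1-a)^{-2/(5\sqrt3)+o(1)}$ when $a\to1$. We also find the exact largest gain at a single station, and we bound the Gaussian log-likelihood gain per observation.

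\bigskip
\noindent{\bf Keywords} Bernstein function; Exponential smoothing; Gneiting class; Minimax prediction; Multivariate random fields; Separability.

\section{Introduction}

Weather and air quality networks record several variables at fixed stations and regular times. Much work has gone into non-separable covariance functions for such data, and better prediction is its usual justification. To our knowledge, the size of the possible improvement has not been determined. We begin with the models for which we shall determine it.

\medskip

Let $\bZ(\bs,t)$, $(\bs,t)\in\R^d\times\R$, be a centred stationary $p$-variate random field, and write $C_{ij}(\bh,u)={\rm Cov}\{Z_i(\bs,t),Z_j(\bs+\bh,t+u)\}$. We call the model \emph{separable} if $\bC(\bh,u)=\bC_S(\bh)\,C_T(u)$, with a matrix-valued spatial factor and a scalar temporal factor. On a network without missing values, a separable model forecasts each series from its own past, with the same weights for all series. Other stations and other variables are not used.

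The standard alternative is the class of \citet{Gneiting2002}. Let $\psi$ be a Bernstein function, that is, a non-negative continuous function on $[0,\infty)$ with a completely monotone derivative. We always normalize it by $\psi(0)=1$. The multivariate form of the class is
\begin{equation}
\bC(\bh,u)=\frac{1}{\psi(u^2)^{d/2}}\,\bphi\left(\frac{\|\bh\|^2}{\psi(u^2)}\right),\qquad
\bphi(y)=\int_{[0,\infty)}e^{-\xi y}\,\mathbf m(\dd\xi),
\label{eq:G}
\end{equation}
where $\mathbf m$ is a finite measure with values in the real symmetric non-negative definite $p\times p$ matrices. The function $\bphi$ is the generator. \citet{Bourotte2016} constructed Mat\'ern and Cauchy generators with different parameters for each variable, and worked with the family
\begin{equation}
\bC(\bh,u)=\frac{1}{(1+\alpha|u|^{2a})^{\tau}}\,\bphi\left(\frac{\|\bh\|^2}{(1+\alpha|u|^{2a})^{b}}\right),
\label{eq:P}
\end{equation}
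where $\alpha>0$, $0<a\le1$, $0\le b\le1$ and $\tau\ge bd/2$. \citet{Allard2022} and \citet{Dorr2023} went on to let the temporal function depend on the pair of variables.

\medskip

The reported gains are small. In the simulations of \citet{Bourotte2016} the true model has $b=0.8$. Yet with full likelihood, the fits with and without the constraint $b=0$ have the same root mean square error at the validation stations, $0.484$. On their weather data both fits give $0.417$. For one-day forecasts of Irish winds, \citet{Gneiting2006} also found little difference between the separable and the fully symmetric non-separable model. Such experiments leave open whether another generator, a denser network or more variables would change the picture.

Existing theory does not settle the question. \citet{Genton2007} and \citet{Bai2026} measure how far a covariance is from being separable, but not in terms of prediction error. \citet{Leonenko2026} prove that Gneiting covariances are asymptotically separable, in a sense suited to limit theorems on growing domains. The classical bounds for prediction under a wrong covariance require comparable quadratic forms \citep{Cleveland1971} or equivalent Gaussian measures \citep{Stein1990}. They do not give bounds that are uniform over the class.

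\medskip

In this article we solve the problem for linear one-step forecasts of the monitored series. Unless $\psi$ is affine, there is one separable forecast, depending on $\psi$ only, whose error covariance matrix is within a finite factor $c(\psi)$ of the optimal one under every model (\ref{eq:G}) and on every finite network. We identify the best such factor. When $\psi$ is affine and non-constant, the gain is unbounded. Prediction at a site that is never observed is a different problem and is not treated here.

Several ingredients come from earlier work. That a spectrum of maximal entropy in a convex set yields a minimax predictor is due to \citet{Hosoya1978} and \citet{Franke1985}. The representation of Gneiting fields by waves with a Gaussian random phase is from \citet{Allard2020}, who used it for simulation. Fixed filters serving all symmetric linear dynamical systems appear in online learning \citep{Hazan2017}, where they are combined with learned coefficients.

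Section 2 states the main theorem. Section 3 evaluates the constant, in general and for the family (\ref{eq:P}). Section 4 treats the forecast at a single station, including for models whose temporal function depends on the variables. Section 5 discusses the scope of the results. All proofs are in the Appendix.

\section{A ceiling for non-separable forecasts}

A \emph{network} is a finite list of pairs $(i_k,\bs_k)$, $k=1,\dots,N$, observed at integer times. It defines the vector series $\bX_t=\{Z_{i_k}(\bs_k,t)\}_{k=1}^N$. We denote by $\bSig$ the error covariance matrix of the best linear forecast of $\bX_t$ from $\bX_{t-1},\bX_{t-2},\dots$

A \emph{separable forecast} is one whose error is $P(B)\bX_t$, or a mean square limit of such errors. Here $B$ is the backshift operator and $P$ is a real scalar polynomial with $P(0)=1$. We denote its error covariance matrix by $\bV$. We write $\bV\preceq c\bSig$ when $c\bSig-\bV$ is non-negative definite. This means that every linear combination of the series is forecast within a factor $c$ of the optimal mean square error.

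Put $\gamma(u)=\psi(u^2)-1$. Let $\mathcal K(\psi)$ be the set of centred stationary vector series, of any dimension, such that
\begin{equation}
{\rm Cov}(\bX_t,\bX_{t+u})=\int_{[0,\infty]}e^{-x\gamma(u)}\,\bM(\dd x),
\label{eq:K}
\end{equation}
where $\bM$ is a finite measure with values in the real symmetric non-negative definite matrices. At $x=\infty$ the integrand is the indicator of $u=0$, so measurement errors that are white in time are allowed. The set $\mathcal K(\psi)$ is closed under uncorrelated sums. We write $\psi_a(y)=1+y^a$, and $\Gamma_d$ for the Gamma distribution with shape $d/2$ and unit scale.

\begin{lemma}
\label{lem:rep}
Under (\ref{eq:G}), the series of any network belongs to $\mathcal K(\psi)$, and the diagonal entries of $\bM$ can be taken proportional to $\Gamma_d$. Under (\ref{eq:P}), it belongs to $\mathcal K(\psi_a)$.
\end{lemma}

From now on $\psi$ is non-constant. For a function $f$ on $[-\pi,\pi]$, set
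\[
\av{f}=\frac1{2\pi}\int_{-\pi}^{\pi}f(\lambda)\,\dd\lambda,\qquad G(f)=\exp\av{\log f}.
\]
Spectral densities are normalized so that white noise of variance one has density one. By Kolmogorov's formula \citep[Section 5.8]{Brockwell1991}, the one-step error variance of a scalar stationary series is $G(f)$, where $f$ is the density of the absolutely continuous part of its spectrum. Let $f_x$ be this density for the covariance $e^{-x\gamma(u)}$, $u\in\mathbb Z$, and let $v(x)=G(f_x)$.

The variogram $\gamma$ has a spectral density $g$ of its own, defined by
\begin{equation}
\gamma(u)=\beta u^2+\av{(1-\cos u\lambda)\,g},\qquad u\in\mathbb Z,
\label{eq:g}
\end{equation}
with $\beta\ge0$. We put $\kappa=G(g)$. The Appendix shows that $v(x)>0$ for $x>0$, and that $0<\kappa<\infty$ when $\psi$ is not affine. The next lemma puts a floor under the optimal error, however large the network.

\begin{lemma}
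\label{lem:floor}
If $\psi$ is not affine, then $v(x)\ge1-e^{-\kappa x}$ for all $x\in[0,\infty]$, and every series in $\mathcal K(\psi)$ satisfies
\[
\bSig\succeq\int v(x)\,\bM(\dd x).
\]
\end{lemma}

We define the \emph{ceiling} of $\psi$ as
\begin{equation}
c(\psi)=\sup\ \frac{G\left(\sum_{k=1}^n q_kf_{x_k}\right)}{\sum_{k=1}^n q_k\,v(x_k)},
\label{eq:c}
\end{equation}
where the supremum is over $n\ge1$ and $q_k,x_k\in(0,\infty)$. The ratio compares two forecasts of a sum of independent scalar series: one sees only the sum, and the other sees each term. Space and variables play no part in this definition.

\begin{theorem}
\label{th:main}
Let $\psi$ be a non-constant Bernstein function with $\psi(0)=1$.
\begin{enumerate}
\item[(a)] The ceiling $c(\psi)$ is finite if and only if $\psi$ is not affine.
\item[(b)] If $\psi$ is not affine, there is a separable forecast, depending only on $\psi$, such that
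\[
\bV\preceq c(\psi)\,\bSig
\]
for every series in $\mathcal K(\psi)$. In particular this holds under (\ref{eq:G}) for all $d$, $p$, generators and networks.
\item[(c)] Let $c'<c(\psi)$ and $d\ge1$. There are a univariate model (\ref{eq:G}) with Mat\'ern generator and a network for which no separable forecast satisfies $\bV\preceq c'\bSig$. The same is true with a Gaussian generator.
\item[(d)] Let $\psi$ be not affine, and let $\bX\in\mathcal K(\psi)$ be Gaussian of dimension $N$, with $\bSig$ invertible. The infimum, over stationary separable Gaussian models, of the Kullback-Leibler divergence rate of $\bX$ relative to the model is at most $(N/2)\log c(\psi)$.
\end{enumerate}
\end{theorem}

The forecast in (b) is chosen before the generator and the network are known, whereas the forecasts excluded in (c) may be tailored to both. Thus such knowledge does not improve the worst case. Part (d) says that, against the best separable model, non-separability is worth at most $\frac12\log c(\psi)$ units of expected log-likelihood per observation. Since the order $\preceq$ passes to Schur complements, the factor $c(\psi)$ also applies when some entries of $\bX_t$ are already known and their forecast errors are used to correct the others.

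The exception in (a) has a physical meaning. With $\psi(y)=1+\beta y$ and a Gaussian generator, (\ref{eq:G}) is the covariance of a frozen field carried by a random constant velocity, as in \citet{CoxIsham1988}. The only temporal function that allows an unbounded gain is therefore that of pure transport.

\section{Value of the ceiling}

\subsection{General temporal functions}

Exponential smoothing with parameter $\rho\in[0,1)$ is the separable forecast $(1-\rho)\sum_{u\ge1}\rho^{u-1}\bX_{t-u}$.

\begin{theorem}
\label{th:value}
Let $\psi$ be a Bernstein function that is not affine, with $\psi(0)=1$.
\begin{enumerate}
\item[(a)] For every $\rho\in[0,1)$,
\begin{equation}
\sup_{\eta>0}\frac{G(g+\eta)}{G(g)+\eta}\ \le\ c(\psi)\ \le\ \frac{2}{1+\rho}\max\left\{1,\ \frac{1-\rho}{\kappa}\sum_{u\ge1}\rho^{u-1}\gamma(u)\right\}.
\label{eq:bounds}
\end{equation}
For every series in $\mathcal K(\psi)$, the error covariance matrix of exponential smoothing is at most the right-hand side times $\bSig$.
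\item[(b)] If $\psi(u^2)$ is a Bernstein function of $|u|$, then
\begin{equation}
c(\psi)=\max_{\eta>0}\frac{G(g+\eta)}{G(g)+\eta}.
\label{eq:exact}
\end{equation}
\end{enumerate}
\end{theorem}

Part (b) covers $\psi(y)=(1+\alpha y^a)^b$ for all $a\le1/2$ and $0<b\le1$. In geostatistical terms, $G(g+\eta)$ is the one-step kriging variance for the variogram $\gamma$ with an added nugget $\eta$. The supremum (\ref{eq:c}) over all mixtures is thus reached by two limiting components, an intrinsic process and a white noise.

\subsection{The parametric family}

Write $c_a$ and $\kappa_a$ for the values of $c$ and $\kappa$ at $\psi_a$. Multiplying $\gamma$ by a constant does not change (\ref{eq:c}). By Lemma \ref{lem:rep} and Theorem \ref{th:main}, $c_a$ is therefore the best constant for the whole family (\ref{eq:P}) with exponent $a$. It is approached by Gneiting-Mat\'ern models with $b=1$ and $\tau=d/2$. It does not depend on $\alpha$, and hence not on the length of the time step.

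\begin{theorem}
\label{th:power}
The function $a\mapsto c_a$ is non-decreasing and finite on $(0,1)$, and $c_1=\infty$. It is given by (\ref{eq:exact}) for $a\le1/2$. Moreover $c_{1/2}=4/3$, $c_{3/4}\le5/3$, and
\begin{equation}
\lim_{a\uparrow1}\ \frac{\log c_a}{\log\{1/(1-a)\}}=\frac{2}{5\sqrt3}.
\label{eq:exponent}
\end{equation}
Under (\ref{eq:P}), exponential smoothing with $\rho=1/2$ satisfies $\bV\preceq\frac43\bSig$ when $a\le1/2$. With $\rho=1/5$ it satisfies $\bV\preceq\frac53\bSig$ when $a\le3/4$.
\end{theorem}

The value $a=1/2$ is the one simulated by \citet{Bourotte2016}, and $a=3/4$ is their estimate for the space-time component of their full model. The case $a=1/2$ is the elementary one. Its components are first-order autoregressions, for which \citet{Cox1961} computed the error of exponential smoothing, and its extremal mixture is the random walk plus noise of \citet{Muth1960}. For $a>1/2$ the components are not mixtures of such autoregressions, and Lemma \ref{lem:floor} takes the place of the Markov property. The exponent in (\ref{eq:exponent}) is about $0.23$, so the ceiling diverges slowly.

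\section{Forecasting at a single station}

Theorem \ref{th:main} is sharp for the worst linear combination of the series. For one variable at one station there is a separate exact answer, in which the spatial dimension appears. Let $\sigma_i^2=C_{ii}(\mathbf 0,0)$. In this section a forecast of $Z_i(\bs,t)$ is any linear combination of values of $\bZ$ at the times $t-1,t-2,\dots$, at arbitrary sites.

\begin{theorem}
\label{th:station}
\begin{enumerate}
\item[(a)] Under (\ref{eq:G}) with $\psi$ not affine, every forecast of $Z_i(\bs,t)$ has mean square error at least
\[
\sigma_i^2\int v\,\dd\Gamma_d\ \ge\ \sigma_i^2\{1-(1+\kappa)^{-d/2}\}.
\]
For $p=1$ and a Gaussian generator, the left-hand side is the infimum over all forecasts.
\item[(b)] Under (\ref{eq:P}) with $a<1$, every forecast of $Z_i(\bs,t)$ has mean square error at least $\sigma_i^2\{1-(1+\alpha\kappa_a)^{-\tau}\}$. If $a=1/2$ and $\tau=1$, the forecast $Z_i(\bs,t-1)/(1+\alpha)$ is within a factor $9/8$ of this bound.
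\end{enumerate}
\end{theorem}

Under (\ref{eq:G}), the best forecast from the station's own past has error $\sigma_i^2\,G\{\int f_x\,\Gamma_d(\dd x)\}$. For $\psi$ not affine, the supremum over generators and networks of the gain at a station is thus exactly
\[
G\left\{\int f_x\,\Gamma_d(\dd x)\right\}\Big/\int v\,\dd\Gamma_d .
\]

As an illustration, take the simulation model of \citet{Bourotte2016}, which has $a=1/2$, $\tau=1$, $\alpha=0.9$ and unit variances. Yesterday's value alone gives a root mean square forecast error of $0.850$. No number of stations, variables or past days can bring it below $0.801$, whatever the values of $b$ and of the Mat\'ern parameters.

\medskip

A floor also exists for the fully non-separable models of \citet{Allard2022} and \citet{Dorr2023}. Let $\mathbf W$ be a centred $p$-variate Gaussian process such that $\gamma_{ij}(u)=\frac12{\rm Var}\{W_i(t)-W_j(t+u)\}$ does not depend on $t$. These models replace $\psi(u^2)$ by $1+\gamma_{ij}(u)$ in entry $(i,j)$ of (\ref{eq:G}). Let $\kappa^*_i$ be the conditional variance of $W_i(0)-W_i(-1)$ given all the differences $W_j(t)-W_i(-1)$, for $j=1,\dots,p$ and $t=-1,-2,\dots$

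\begin{theorem}
\label{th:pseudo}
In this model, every forecast of $Z_i(\bs,t)$ has mean square error at least $\sigma_i^2\{1-(1+\kappa_i^*)^{-d/2}\}$. If $\kappa_i^*>0$, the persistence forecast $Z_i(\bs,t-1)$ is within a factor $2\max\{1,\gamma_{ii}(1)/\kappa_i^*\}$ of this bound.
\end{theorem}

\section{Discussion}

For one-step forecasting, the benefit of the Gneiting construction is limited by the temporal function alone. Unless that function is affine, the limit holds however rich the generator and however dense the network. The result can be used to check a model. If some linear forecast has a true mean square error more than $25\%$ below that of exponential smoothing with $\rho=1/2$, then no model (\ref{eq:P}) with $a\le1/2$ describes the data, and neither does a sum of such models. Large gains must then be sought in greater temporal smoothness or in transport. Under a frozen field, for instance, a suitably placed upstream station gives an exact forecast.

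\medskip

The results have three limitations. They ignore estimation error. The separable competitor has free spatial and temporal factors, so it need not be the member $b=0$ of (\ref{eq:P}). Finally, the past of the target series must be observed. The validation experiment of \citet{Bourotte2016} treats two stations separately from the fitting network, and to the extent that it measures interpolation at unmonitored sites, our theorems do not explain its outcome. A sharp ceiling for that problem remains to be found, as does a formula simpler than (\ref{eq:c}) for $c_a$ when $1/2<a<1$.

\section*{Appendix}

We first collect the facts that the proofs share. The letter $C$ denotes positive constants that may change from line to line, and $0<|\lambda|\le\pi$. For $r>0$, let
\[
\theta_r(\lambda)=\sum_{u\in\mathbb Z}e^{-ru^2}e^{{\rm i}u\lambda}=\Big(\frac\pi r\Big)^{1/2}\sum_{k\in\mathbb Z}e^{-(\lambda+2\pi k)^2/(4r)}
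\]
be the heat kernel on the circle. By Jacobi's product formula it is positive and strictly decreasing in $|\lambda|$. Since $\theta_{r+r'}$ is an average of translates of $\theta_r$, its minimum increases and its maximum decreases with $r$. The second series gives
\begin{equation}
r^{-1/2}e^{-\lambda^2/(4r)}\le\theta_r(\lambda)\le Cr^{-1/2}e^{-\lambda^2/(4r)},\qquad r\le1.
\label{eq:heat}
\end{equation}
Set $\theta_0(\lambda)=0$. Then $r\mapsto\theta_r(\lambda)$ is smooth on $[0,\infty)$, has bounded derivatives that vanish at $0$, and tends to $1$ at infinity.

Write $\psi(y)=1+\beta y+\int_0^\infty(1-e^{-ry})\Lambda(\dd r)$. Let $T_x$ be the subordinator with $\E e^{-yT_x}=e^{-x\{\psi(y)-1\}}$ \citep[Chapters 3 and 5]{Schilling2012}. Taking $y=u^2$ shows that the spectrum of $e^{-x\gamma(u)}$ consists of an atom at the origin, of mass $\Prob(T_x=0)=e^{-x\gamma(\infty)}$, and of the density
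\[
f_x=\E\,\theta_{T_x}.
\]
Similarly, (\ref{eq:g}) holds with $g=\int\theta_r\,\Lambda(\dd r)$. For $x>0$, $f_x$ decreases in $|\lambda|$ and $f_x(\pi)>0$, so $v(x)>0$. For fixed $\lambda$, the function $x\mapsto f_x(\lambda)$ is bounded and continuous. Furthermore,
\begin{equation}
\lim_{x\to0}f_x(\lambda)/x=g(\lambda),\qquad \lim_{x\to\infty}f_x(\lambda)=1.
\label{eq:limits}
\end{equation}
The first limit is the generator of the subordinator applied to $r\mapsto\theta_r(\lambda)$ at $r=0$. At the endpoints, $f_0=0$ and $f_\infty=1$.

Suppose that $\psi$ is not affine, so that $\ell=\Lambda([r_0,\infty))>0$ for some $r_0>0$. One jump of size at least $r_0$ forces $T_x\ge r_0$. Hence
\begin{equation}
f_x\ge\theta_{r_0}(\pi)(1-e^{-\ell x}).
\label{eq:jump}
\end{equation}
On the other hand, monotonicity gives
\[
f_x(\lambda)\,\frac1\pi\int_0^{|\lambda|}(1-\cos y)\,\dd y\le\av{(1-\cos\lambda)f_x}=1-e^{-x\gamma(1)}.
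\]
Therefore, with $C$ depending on $\psi$ only,
\begin{equation}
C^{-1}\le\frac{f_x(\lambda)}{\min(1,x)}\le C|\lambda|^{-3}
\qquad\text{and}\qquad
C^{-1}\le\frac{f_x(\lambda)}{v(x)}\le C|\lambda|^{-3}.
\label{eq:envelope}
\end{equation}
The second pair of bounds follows from the first by taking geometric means. By (\ref{eq:limits}), $g$ obeys the same bounds, so $0<\kappa<\infty$.

Finally, put $F_x=f_x/v(x)$, and let $\mathcal F$ be the convex hull of $\{F_x:0<x<\infty\}$. Since $G$ is homogeneous, $c(\psi)=\sup_{F\in\mathcal F}G(F)$.

\medskip
\noindent\textbf{Proof of Lemma \ref{lem:rep}}

Let $\mu(\dd\bom)=\pi^{-d/2}e^{-\|\bom\|^2}\dd\bom$ on $\R^d$. The Gaussian Fourier integral gives, for $z\ge0$,
\begin{equation}
(1+z)^{-d/2}\varphi_{i_ki_l}\left(\frac{\|\bs_k-\bs_l\|^2}{1+z}\right)=\int e^{-\|\bom\|^2z}\,R_{kl}(\bom)\,\mu(\dd\bom),
\label{eq:fourier}
\end{equation}
where
\[
R_{kl}(\bom)=\int\cos\{2\xi^{1/2}\bom^\top(\bs_k-\bs_l)\}\,m_{i_ki_l}(\dd\xi).
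\]
The matrix $\mathbf R(\bom)$ is non-negative definite by Schur's product theorem, and its diagonal does not depend on $\bom$. Take $z=\gamma(u)$, and let $\bM$ be the image of $\mathbf R\,\dd\mu$ under $\bom\mapsto\|\bom\|^2$. The image of $\mu$ is $\Gamma_d$. This proves the first statement.

For (\ref{eq:P}), apply this with $\psi(y)=(1+\alpha y^a)^b$. We obtain a mixture, with non-negative definite weights, of the functions
\[
(1+\alpha z)^{-(\tau-bd/2)}\exp\left[-x\{(1+\alpha z)^b-1\}\right],\qquad z=|u|^{2a}.
\]
Each is completely monotone in $z$ and equals $1$ at $z=0$. It is thus the Laplace transform of a probability measure, which yields (\ref{eq:K}) with $\gamma(u)=|u|^{2a}$, for all real $u$. $\square$

\medskip
\noindent\textbf{Proof of Lemma \ref{lem:floor}}

Let $W$ be a centred Gaussian process on $\mathbb Z$ with ${\rm Var}(W_{t+u}-W_t)=2\gamma(u)$. The absolutely continuous part of the spectrum of $D_t=W_t-W_{t-1}$ has density $|1-e^{{\rm i}\lambda}|^2g$, whose geometric mean is $\kappa$. Given $\mathcal P=\sigma(D_t:t\le-1)$, the variable $D_0$ is therefore Gaussian with variance $\kappa$.

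For $0<x<\infty$, set $Y_k=\exp\{{\rm i}x^{1/2}(W_{-k}-W_{-1})\}$. Then $\E Y_j\bar Y_k=e^{-x\gamma(j-k)}$, and $Y_k$ is $\mathcal P$-measurable for $k\ge1$. For real $w_0=1,w_1,\dots,w_n$, it follows that
\[
\sum_{j,k}w_jw_ke^{-x\gamma(j-k)}=\E\Big|\sum_kw_kY_k\Big|^2\ge\E|Y_0-\E(Y_0\mid\mathcal P)|^2=1-e^{-\kappa x}.
\]
This proves the bound on $v(x)$. The cases $x=0$ and $x=\infty$ are clear.

Next, write $\bM(\dd x)=\mathbf J(x)\,\upsilon(\dd x)$, where $\upsilon={\rm tr}\,\bM$ and $\mathbf J(x)\succeq0$. By the definition of $v(x)$, the matrix $[e^{-x\gamma(j-k)}]_{j,k=0}^n$ stays non-negative definite when $v(x)$ is subtracted from its $(0,0)$ entry. For any vectors $\bw_0,\dots,\bw_n$, the matrix $[\bw_j^\top\mathbf J(x)\bw_k]$ is also non-negative definite. Hence
\[
{\rm Var}\Big(\sum_k\bw_k^\top\bX_{t-k}\Big)=\int\sum_{j,k}e^{-x\gamma(j-k)}\bw_j^\top\mathbf J(x)\bw_k\,\upsilon(\dd x)\ge\int v(x)\,\bw_0^\top\bM(\dd x)\bw_0 .
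\]
The infimum of the left-hand side over $n$ and $\bw_1,\dots,\bw_n$ is $\bw_0^\top\bSig\bw_0$. $\square$

\medskip
\noindent\textbf{Proof of Theorem \ref{th:main}}

(a) If $\psi$ is not affine, (\ref{eq:envelope}) gives $c(\psi)\le G(C|\lambda|^{-3})<\infty$. If $\psi(y)=1+\beta y$, then $f_x=\theta_{\beta x}$. By (\ref{eq:heat}),
\[
\log F_x(\lambda)=\frac{\pi^2/3-\lambda^2}{4\beta x}+O(1)
\]
uniformly for $\beta x\le1$. The function $(F_x+F_{1/\beta})/2$ is bounded below by a positive constant, and it tends to infinity uniformly on $|\lambda|\le1$ as $x\to0$. Its geometric mean is thus unbounded.

\medskip

(b) Take $F^{(n)}\in\mathcal F$ with $G(F^{(n)})\to c=c(\psi)$. These functions are even, decrease in $|\lambda|$, and lie between $C^{-1}$ and $C|\lambda|^{-3}$. By Helly's selection theorem a subsequence converges pointwise to some $F$, and $G(F)=c$ by dominated convergence.

For $0<x<\infty$ and $0<\delta\le1/2$ we have $G\{(1-\delta)F^{(n)}+\delta F_x\}\le c$. Passing to the limit,
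\[
\big\langle\delta^{-1}\log\{1+\delta(F_x/F-1)\}\big\rangle\le0 .
\]
The integrand is at least $-2\log2$, and it increases to $F_x/F-1$ as $\delta\downarrow0$. Hence $\av{F_x/F}\le1$.

Let $A$ be the outer function on the unit disc with $A(0)>0$ and $|A(e^{{\rm i}\lambda})|^2=c/F(\lambda)$. It is bounded, it has real Taylor coefficients, and $A(0)^2=c/G(F)=1$. We have shown that
\begin{equation}
\av{|A|^2f_x}\le c\,v(x).
\label{eq:filter}
\end{equation}
This is trivial for $x=0$, and it extends to $x=\infty$ by Fatou's lemma because $v\le1$.

Let $A_n$ be the Fej\'er means of $A$, and set $P_n(z)=A_n(z)\{1-(z+\dots+z^n)/n\}$. Then $P_n(0)=1$ and $P_n(1)=0$. On the unit circle the $P_n$ are uniformly bounded and converge to $A$ almost everywhere. The spectrum of any $\bX\in\mathcal K(\psi)$ consists of an atom at the origin and the density $\int f_x\,\bM(\dd x)$. So $P_n(B)\bX_t$ converges in mean square. By (\ref{eq:filter}) and Lemma \ref{lem:floor}, the covariance matrix of the limit satisfies
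\[
\bV=\int\av{|A|^2f_x}\,\bM(\dd x)\preceq c\int v(x)\,\bM(\dd x)\preceq c\,\bSig .
\]

\medskip

(c) We may assume $c'>0$. By (\ref{eq:c}), there are distinct $x_1,\dots,x_n>0$, weights $q_k>0$ and real polynomials $P_k$ with $P_k(0)=1$ such that
\begin{equation}
G\Big(\sum_kq_kf_{x_k}\Big)>c'\sum_kq_kv_k .
\label{eq:strict}
\end{equation}
Here $v_k$ is the variance of $P_k(B)$ applied to a series with covariance $e^{-x_k\gamma(u)}$.

Take first $\varphi(y)=e^{-y/4}$. To a cosine polynomial $\chi(\bom)=\sum_jw_j\cos(\bom^\top\bs_j)$ associate the series $\sum_jw_j\{Z(\bs_j,t)+Z(-\bs_j,t)\}/2$. By (\ref{eq:fourier}), the series associated with $\chi$ and $\tilde\chi$ have cross-covariance
\begin{equation}
\int\chi(\bom)\tilde\chi(\bom)\,e^{-\|\bom\|^2\gamma(u)}\,\mu(\dd\bom).
\label{eq:cos}
\end{equation}
Cosine polynomials are dense among the even functions of $L^2(\mu)$. For each $k$, choose one within distance $1/m$ of the indicator of the shell $x_k\le\|\bom\|^2\le x_k+1/m$, normalized in $L^2(\mu)$. We obtain $n$ series $U_1,\dots,U_n$, which are linear combinations of the series of a finite network. Their measure $\bM^{(m)}$ in (\ref{eq:K}) converges weakly, as $m\to\infty$, to the diagonal matrix of unit masses at $x_1,\dots,x_n$.

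The Mat\'ern generator with smoothness $\nu$ and scale parameter $\nu^{1/2}$ is the mixture (\ref{eq:G}) in which $\nu/(4\xi)$ is Gamma distributed with shape $\nu$. Thus $\xi\to1/4$ in probability as $\nu\to\infty$. On a fixed network, $\mathbf R(\bom)$ then converges boundedly to its Gaussian counterpart, and $\bM$ converges in total variation. The weak convergence of $\bM^{(m)}$ therefore persists with Mat\'ern generators, provided $\nu$ grows fast enough with $m$.

In either case, consider $Y=\sum_kq_k^{1/2}U_k=\bw^\top\bX$. Since $x\mapsto f_x(\lambda)$ is bounded and continuous, the spectral density of $Y$ converges pointwise to $\sum_kq_kf_{x_k}$. It is bounded below by its value at $\pi$, which has a positive limit. By Fatou's lemma, the error of the best forecast of $Y$ from its own past has lower limit at least $G(\sum_kq_kf_{x_k})$. This error is a lower bound for $\bw^\top\bV\bw$, for every separable forecast.

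On the other hand, $\sum_kq_k^{1/2}P_k(B)U_k$ is the error of a linear forecast of $Y$ from the past of the network. Its variance is at least $\bw^\top\bSig\bw$ and tends to $\sum_kq_kv_k$. By (\ref{eq:strict}), for large $m$ every separable forecast has $\bw^\top\bV\bw>c'\bw^\top\bSig\bw$.

\medskip

(d) Let $P$ be a real polynomial with $P(0)=1$ and no zero in the closed unit disc, and let $\bV_P$ be the covariance matrix of $P(B)\bX_t$. The Gaussian autoregression with scalar polynomial $P$ and noise covariance $\bV_P$ is stationary and separable. The cross-entropy rate of $\bX$ relative to it is $\frac12\log\det(2\pi e\bV_P)$, and the entropy rate of $\bX$ is $\frac12\log\det(2\pi e\bSig)$. The divergence rate is thus $\frac12\log(\det\bV_P/\det\bSig)$.

In the polynomial $P_n$ of part (b), replace each factor $1-z/z_0$ with $|z_0|<1$ by $1-\bar z_0z$. This does not increase the modulus on the unit circle. Then replace $z$ by $\delta z$ with $\delta<1$, which removes all zeros from the closed disc. Letting $\delta\uparrow1$ and then $n\to\infty$ bounds the infimum by $\frac12\log(\det\bV/\det\bSig)\le(N/2)\log c(\psi)$. $\square$

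\medskip
\noindent\textbf{Proof of Theorem \ref{th:value}}

Both upper bounds rest on one inequality. Consider a non-zero function of the form
\begin{equation}
H(\lambda)=q_\infty+\sum_{u\ge1}q_u(1-\cos u\lambda),\qquad q_u\ge0,
\label{eq:H}
\end{equation}
for which $\av H=\sum_{1\le u\le\infty}q_u$ and $\bar\gamma=\sum_{1\le u\le\infty}q_u\gamma(u)/\av H$ are finite. Recall that $\av{f_x}=1-e^{-x\gamma(\infty)}$. The concavity of $y\mapsto1-e^{-xy}$, used twice, and Lemma \ref{lem:floor} give
\begin{equation}
\av{Hf_x}=\sum_{1\le u\le\infty}q_u\{1-e^{-x\gamma(u)}\}\le\av H(1-e^{-x\bar\gamma})\le\av H\max(1,\bar\gamma/\kappa)\,v(x).
\label{eq:jensen}
\end{equation}
Since $G(H)G(F)\le\av{HF}$ for $F\in\mathcal F$, we conclude that
\begin{equation}
c(\psi)\le\frac{\av H}{G(H)}\max(1,\bar\gamma/\kappa).
\label{eq:cH}
\end{equation}

(a) The error filter of exponential smoothing is $(1-z)/(1-\rho z)$. Its squared modulus is
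\begin{equation}
H_\rho(\lambda)=\frac{|1-e^{{\rm i}\lambda}|^2}{|1-\rho e^{{\rm i}\lambda}|^2}=\frac2{1+\rho}\sum_{u\ge1}(1-\rho)\rho^{u-1}(1-\cos u\lambda),
\label{eq:Hrho}
\end{equation}
and $G(H_\rho)=1$. The upper bound in (\ref{eq:bounds}) is now (\ref{eq:cH}). Integrating (\ref{eq:jensen}) against $\bM$ and using Lemma \ref{lem:floor} gives the matrix inequality.

For the lower bound, (\ref{eq:c}) gives
\[
G(f_x/x+\eta f_{1/x})\le c(\psi)\{G(f_x/x)+\eta G(f_{1/x})\}.
\]
Let $x\to0$. By (\ref{eq:limits}), (\ref{eq:envelope}) and dominated convergence, $G(g+\eta)\le c(\psi)(\kappa+\eta)$.

\medskip

(b) Now $\gamma(u)=\beta_1|u|+\int(1-e^{-y|u|})\Lambda_1(\dd y)$ for some $\beta_1\ge0$ and some L\'evy measure $\Lambda_1$. In particular $\beta=0$ and $\av g=\gamma(\infty)$. Put $\zeta=2-2\cos\lambda$. The Fej\'er and Poisson kernels give
\[
g=\frac{2\beta_1}{\zeta}+\int\frac{2\sinh y}{2\cosh y-2+\zeta}\,\Lambda_1(\dd y).
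\]
So $g+\eta$ is a Stieltjes function of $\zeta$. The reciprocal of a non-zero Stieltjes function is a complete Bernstein function \citep[Theorem 7.3]{Schilling2012}. That is,
\[
H:=\frac1{g+\eta}=k_0+k_1\zeta+\int_0^\infty\frac{\zeta}{\zeta+k}\,\Pi(\dd k),
\]
with $k_0,k_1\ge0$ and a positive measure $\Pi$. If $k=(1-\rho)^2/\rho$ with $0<\rho<1$, then $\zeta/(\zeta+k)=\rho H_\rho$. By (\ref{eq:Hrho}), $H$ therefore has the form (\ref{eq:H}). Moreover $\av H\le1/\eta$, and (\ref{eq:g}) gives
\[
\bar\gamma=\frac{\av{Hg}}{\av H}=\frac1{\av H}-\eta .
\]

This quantity is continuous in $\eta$. It tends to the harmonic mean $1/\av{1/g}$ as $\eta\to0$, and to the arithmetic mean $\av g\le\infty$ as $\eta\to\infty$. Since $g$ is not constant, its geometric mean $\kappa$ lies strictly between the two. Choose $\eta$ with $\bar\gamma=\kappa$. Then $\av H=1/(\kappa+\eta)$, and (\ref{eq:cH}) reads $c(\psi)\le G(g+\eta)/(\kappa+\eta)$. Together with (a), this proves (\ref{eq:exact}). $\square$

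\medskip
\noindent\textbf{Proof of Theorem \ref{th:power}}

For $a'<a$, the function $\exp(-xz^{a'/a})$ is completely monotone in $z$. Hence $\mathcal K(\psi_{a'})\subset\mathcal K(\psi_a)$, and $c_{a'}\le c_a$ by parts (b) and (c) of Theorem \ref{th:main}. Finiteness and $c_1=\infty$ are part (a) of that theorem.

For $a=1/2$ we have $g=2/\zeta$ and $\kappa=2$. Writing $\eta=2\rho/(1-\rho)^2$ gives $g+\eta=2(1-\rho)^{-2}/H_\rho$. The ratio in (\ref{eq:exact}) is then $1/(1-\rho+\rho^2)$, whose maximum is $4/3$. The right-hand side of (\ref{eq:bounds}) also equals $4/3$ at $\rho=1/2$.

For general $a$, the process $W/\sqrt2$ in the proof of Lemma \ref{lem:floor} is a standard fractional Brownian motion. Consider its moving average representation \citep{Mandelbrot1968}. The part of a unit increment driven by the noise in that unit interval is independent of the past, and has variance $\Gamma(2a)\sin(\pi a)/\Gamma(a+1/2)^2$. Hence $\kappa_a$ is at least twice this number, and $\kappa_{3/4}>1.52$. Since $\frac45\sum_{u\ge1}5^{1-u}u^{3/2}<1.50$, the right-hand side of (\ref{eq:bounds}) equals $5/3$ for $a=3/4$ and $\rho=1/5$. The statements on exponential smoothing follow from Theorem \ref{th:value}(a), Lemma \ref{lem:rep} and the inclusion above.

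\medskip

It remains to prove (\ref{eq:exponent}). Put $\varepsilon=1-a$ and $L=\log(1/\varepsilon)$, and fix $0<\delta\le1/4$. Below, constants may depend on $\delta$ but not on $a$, $x$ or $\lambda$, and $\varepsilon$ is small enough.

\emph{Step 1: basic estimates.} The variable $T_x$ has the law of $x^{1/a}S$, where $\E e^{-yS}=\exp(-y^a)$. The variable $e^{-S}$ has mean $e^{-1}$ and variance $\exp(-2^a)-e^{-2}=O(\varepsilon)$. By Chebyshev's inequality,
\begin{equation}
\Prob(|S-1|>\delta)\le C\varepsilon .
\label{eq:S}
\end{equation}
Here $\Lambda([1,\infty))=1/\Gamma(\varepsilon)\ge\varepsilon$, so (\ref{eq:jump}) gives
\begin{equation}
f_x\ge\varepsilon x/C,\qquad x\le1.
\label{eq:tail}
\end{equation}
From (\ref{eq:heat}), and from $\theta_1(\pi)\le\theta_r\le\theta_1(0)$ for $r\ge1$, we get for all $r>0$
\begin{equation}
C^{-1}e^{-\lambda^2/(4r)}\le\theta_r(\lambda)\le C\min(1,r)\,|\lambda|^{-3}e^{-(1-\delta)\lambda^2/(4r)} .
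\label{eq:heat2}
\end{equation}

\emph{Step 2: the range $L^{-2}\le x\le1$.} Here $x^{1/a}/x\to1$ uniformly, so $\Prob(|T_x/x-1|>2\delta)\le C\varepsilon$. By (\ref{eq:tail}) and (\ref{eq:heat2}),
\[
C^{-1}\max\left\{e^{-(1+4\delta)\lambda^2/(4x)},\ \varepsilon L^{-2}\right\}\le f_x(\lambda)\le C|\lambda|^{-3}\left\{e^{-(1-3\delta)\lambda^2/(4x)}+\varepsilon\right\}.
\]
Consequently,
\[
\left|\log f_x(\lambda)+\min\{\lambda^2/(4x),L\}\right|\le\Delta(\lambda):=4\delta L+2\log L+3\log(\pi/|\lambda|)+C,
\]
and $\av\Delta=4\delta L+o(L)$. Put $t=|\lambda|/\pi$ and $y=2(xL)^{1/2}/\pi$. Subtracting averages over $\lambda$ yields
\begin{equation}
|\log F_x(\lambda)-LQ(t,y)|\le\Delta(\lambda)+\av\Delta,
\label{eq:Q}
\end{equation}
where
\[
Q(t,y)=\begin{cases}1-2y/3-\min(t^2/y^2,1),&y\le1,\\[2pt] (1/3-t^2)/y^2,&y\ge1.\end{cases}
\]

We maximize $Q$ over $y$. For $y\le t$ it equals $-2y/3$. On $[t,1]$ its derivative has the sign of $3t^2-y^3$. On $[1,\infty)$ it is monotone and tends to $0$. So for $t\le3^{-1/2}$ the maximum is at $y=(3t^2)^{1/3}$, and for larger $t$ the supremum is $0$. Thus
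\[
Q^*(t):=\sup_{y>0}Q(t,y)=\{1-(3t^2)^{1/3}\}_+,\qquad\int_0^1Q^*(t)\,\dd t=\frac2{5\sqrt3}.
\]

\emph{Step 3: lower bound.} Fix $y_1,\dots,y_n>0$. For large $L$, the points $x_k=\pi^2y_k^2/(4L)$ lie in $[L^{-2},1]$. The function $n^{-1}\sum_kF_{x_k}$ belongs to $\mathcal F$ and is at least $n^{-1}\max_kF_{x_k}$. By (\ref{eq:Q}),
\[
\liminf_{a\uparrow1}\frac{\log c_a}{L}\ge\int_0^1\max_kQ(t,y_k)\,\dd t-8\delta .
\]
Let the $y_k$ run through a dense sequence, and let $\delta\to0$. The lower limit is then at least $2/(5\sqrt3)$.

\emph{Step 4: upper bound.} We use $c_a\le G(\sup_xF_x)$, and we bound $F_x$ in the two remaining ranges. For $x\ge1$, we have $f_x\le\sum_ue^{-|u|}$ and $f_x\ge\theta_{1/2}(\pi)\Prob(S\ge1/2)$. Hence $F_x\le C$.

Let $x<x_0=L^{-2}$. Put $n=\lfloor x_0/x\rfloor\ge x_0/(2x)$ and $q=\Prob(T_x>2x_0)$. Since $T_{x_0}$ dominates a sum of $n$ independent copies of $T_x$, (\ref{eq:S}) gives
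\[
1-e^{-nq}\le1-(1-q)^n\le\Prob(T_{x_0}>2x_0)\le C\varepsilon .
\]
Therefore $q\le C\varepsilon xL^2$. Also $\E\min(1,T_x)\le2\E(1-e^{-T_x})\le2x$. Apply (\ref{eq:heat2}) separately on $\{T_x\le2x_0\}$ and on its complement, and divide by $v(x)\ge\varepsilon x/C$. We obtain
\[
F_x(\lambda)\le C|\lambda|^{-3}\left(e^{L-\lambda^2L^2/16}+L^2\right).
\]
The exponential exceeds $1$ only for $|\lambda|<4L^{-1/2}$. The positive part of the logarithm of this bound thus has average $O(L^{1/2})$.

Now $\log\sup_xF_x$ is at most the sum of the positive parts of the logarithmic bounds for the three ranges. With (\ref{eq:Q}), this gives $\log c_a\le L\int_0^1Q^*+8\delta L+o(L)$. Letting $\delta\to0$ completes the proof. $\square$

\medskip
\noindent\textbf{Proof of Theorem \ref{th:station}}

(a) The inequalities are the diagonal entries of Lemma \ref{lem:floor}, with $\bM$ as in Lemma \ref{lem:rep}.

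For the Gaussian generator, we may rescale and translate so that $\varphi(y)=e^{-y/4}$ and $\bs=\mathbf 0$. For the covariance $e^{-x\gamma(u)}$, let $1+\sum_{k=1}^nw_k(x)z^k$ be the error polynomial of the best forecast from $n$ past values, and let $v_n(x)$ be its variance. The functions $w_k$ are continuous on $(0,\infty)$. They are bounded by $2^n$, because this polynomial has no zero in the open unit disc. Approximate each $w_k(\|\bom\|^2)$ in $L^2(\mu)$ by a cosine polynomial, and use the associated series at time $t-k$. By (\ref{eq:cos}), this gives forecasts of $Z(\mathbf 0,t)$ whose errors approach $\int v_n\,\dd\Gamma_d$. Finally, $v_n$ decreases to $v$.

(b) By the proof of Lemma \ref{lem:rep}, the diagonal entry of $\bM$ for $Z_i(\bs,\cdot)$ has Laplace transform $\sigma_i^2(1+\alpha z)^{-\tau}$. Lemma \ref{lem:floor}, applied to $\psi_a$, gives the bound. For $a=1/2$ and $\tau=1$, the ratio of the error of the stated forecast to the bound is
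\[
\frac{1-(1+\alpha)^{-2}}{1-(1+2\alpha)^{-1}}=1+\frac{\alpha}{2(1+\alpha)^2}\le\frac98 .\qquad\square
\]

\medskip
\noindent\textbf{Proof of Theorem \ref{th:pseudo}}

Take $t=0$, and write the forecast error as $\sum_{k,l}w_{kl}Z_{i_l}(\bs_l,-k)$. Its only term with $k=0$ is $Z_i(\bs,0)$. Apply (\ref{eq:fourier}) entry by entry, with $z=\gamma_{ij}(u)$, and write $\mathbf R(\bom)$ as the Gram matrix of real vectors $\mathbf r_l(\bom)$. The mean square error becomes
\[
\int\E\Big\|\sum_{k,l}w_{kl}\,\mathbf r_l(\bom)\exp\big[{\rm i}\|\bom\|\{W_{i_l}(-k)-W_i(-1)\}\big]\Big\|^2\mu(\dd\bom).
\]
Condition on the differences that define $\kappa_i^*$. All terms with $k\ge1$ are then known, and the term with $k=0$ has conditional variance $\sigma_i^2\{1-\exp(-\kappa_i^*\|\bom\|^2)\}$. Integrating against $\mu$ gives the lower bound.

The error of persistence is $2\sigma_i^2[1-\{1+\gamma_{ii}(1)\}^{-d/2}]$. The function $z\mapsto1-(1+z)^{-d/2}$ is increasing, concave and zero at the origin, which gives the second statement. $\square$

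\bibliographystyle{apalike}
\begin{thebibliography}{}

\bibitem[Allard et~al., 2022]{Allard2022}
Allard, D., Clarotto, L., and Emery, X. (2022).
Fully nonseparable Gneiting covariance functions for multivariate space-time data.
{\em Spatial Statistics}, 52:100706.

\bibitem[Allard et~al., 2020]{Allard2020}
Allard, D., Emery, X., Lacaux, C., and Lantu\'ejoul, C. (2020).
Simulating space-time random fields with nonseparable Gneiting-type covariance functions.
{\em Statistics and Computing}, 30:1479--1495.

\bibitem[Bai et~al., 2026]{Bai2026}
Bai, L., Dette, H., and Yuan, Z. (2026).
Validating spatial-temporal separability for stationary processes.
arXiv:2603.26369.

\bibitem[Bourotte et~al., 2016]{Bourotte2016}
Bourotte, M., Allard, D., and Porcu, E. (2016).
A flexible class of non-separable cross-covariance functions for multivariate space-time data.
{\em Spatial Statistics}, 18:125--146. arXiv:1510.07840.

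\bibitem[Brockwell and Davis, 1991]{Brockwell1991}
Brockwell, P.~J. and Davis, R.~A. (1991).
{\em Time Series: Theory and Methods}, second edition. Springer.

\bibitem[Cleveland, 1971]{Cleveland1971}
Cleveland, W.~S. (1971).
Projection with the wrong inner product and its application to regression with correlated errors and linear filtering of time series.
{\em Annals of Mathematical Statistics}, 42:616--624.

\bibitem[Cox, 1961]{Cox1961}
Cox, D.~R. (1961).
Prediction by exponentially weighted moving averages and related methods.
{\em Journal of the Royal Statistical Society B}, 23:414--422.

\bibitem[Cox and Isham, 1988]{CoxIsham1988}
Cox, D.~R. and Isham, V. (1988).
A simple spatial-temporal model of rainfall.
{\em Proceedings of the Royal Society of London A}, 415:317--328.

\bibitem[D\"orr and Schlather, 2023]{Dorr2023}
D\"orr, C. and Schlather, M. (2023).
Characterization theorems for pseudo cross-variograms.
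{\em Journal of Applied Probability}, 60:1219--1231. arXiv:2112.02595.

\bibitem[Franke, 1985]{Franke1985}
Franke, J. (1985).
Minimax-robust prediction of discrete time series.
{\em Zeitschrift f\"ur Wahrscheinlichkeitstheorie und verwandte Gebiete}, 68:337--364.

\bibitem[Genton, 2007]{Genton2007}
Genton, M.~G. (2007).
Separable approximations of space-time covariance matrices.
{\em Environmetrics}, 18:681--695.

\bibitem[Gneiting, 2002]{Gneiting2002}
Gneiting, T. (2002).
Nonseparable, stationary covariance functions for space-time data.
{\em Journal of the American Statistical Association}, 97:590--600.

\bibitem[Gneiting et~al., 2006]{Gneiting2006}
Gneiting, T., Genton, M.~G., and Guttorp, P. (2006).
Geostatistical space-time models, stationarity, separability and full symmetry.
In {\em Statistical Methods for Spatio-Temporal Systems}, pages 151--175. Chapman \& Hall/CRC.

\bibitem[Hazan et~al., 2017]{Hazan2017}
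Hazan, E., Singh, K., and Zhang, C. (2017).
Learning linear dynamical systems via spectral filtering.
{\em Advances in Neural Information Processing Systems}, 30.

\bibitem[Hosoya, 1978]{Hosoya1978}
Hosoya, Y. (1978).
Robust linear extrapolations of second-order stationary processes.
{\em Annals of Probability}, 6:574--584.

\bibitem[Leonenko et~al., 2026]{Leonenko2026}
Leonenko, N., Maini, L., Nourdin, I., and Pistolato, F. (2026).
Limit theorems for anisotropic functionals of stationary Gaussian fields with Gneiting covariance function.
arXiv:2603.07188.

\bibitem[Mandelbrot and Van~Ness, 1968]{Mandelbrot1968}
Mandelbrot, B.~B. and Van~Ness, J.~W. (1968).
Fractional Brownian motions, fractional noises and applications.
{\em SIAM Review}, 10:422--437.

\bibitem[Muth, 1960]{Muth1960}
Muth, J.~F. (1960).
Optimal properties of exponentially weighted forecasts.
{\em Journal of the American Statistical Association}, 55:299--306.

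\bibitem[Schilling et~al., 2012]{Schilling2012}
Schilling, R.~L., Song, R., and Vondra\v{c}ek, Z. (2012).
{\em Bernstein Functions: Theory and Applications}, second edition. De Gruyter.

\bibitem[Stein, 1990]{Stein1990}
Stein, M.~L. (1990).
Bounds on the efficiency of linear predictions using an incorrect covariance function.
{\em Annals of Statistics}, 18:1116--1138.

\end{thebibliography}

\end{document}
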